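# On the Convergence of Graduated Assignment: Every Affinity Matrix, Every Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graduated assignment, the classical annealing method for graph matching. Tian et al. proved that it approaches a cycle of length at most two, provided that the affinity matrix has no ties and that some iterate already exhibits a large score gap. We remove both hypotheses. For every symmetric affinity matrix and every initial point, the even and odd iterates converge whenever the inverse temperatures satisfy $\beta_k\to\infty$ and $\log\beta_{k+1}=o(\beta_k)$. For the usual schedules the error is $O(\log\beta_k/\beta_k)$. Both the growth condition and the rate are sharp. Furthermore, if the matrix has no ties, or is made positive definite by a diagonal shift, then from almost every initial point the limits are permutations and the error is exponentially small in the inverse temperature.

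## 1 Introduction and Problem Formulation

Graph matching seeks a correspondence between the nodes of two graphs that respects their pairwise relations. Let both graphs have $n\ge2$ nodes and put $N=n^2$. A symmetric affinity matrix $M\in\mathbb R^{N\times N}$ records in $M_{ia;jb}$ the compatibility of the matches $i\to a$ and $j\to b$. With $\mathcal P$ the set of vectorized permutation matrices, the problem is

$$\max_{p\in\mathcal P}\ p^TMp. \tag{1}$$

This problem is NP-hard. Graduated assignment (GAGM) [2] relaxes $\mathcal P$ to its convex hull $\mathcal B$, the doubly stochastic matrices, and solves smoothed linear assignment problems at temperatures tending to zero.

Tian et al. [1, Theorem 3 and Corollary 1] showed that the iterates approach a chain of permutations of period at most two. They assume that $M$ has no ties, and that at some iteration the best permutation leads all others by a gap that is large relative to the temperature. The second hypothesis concerns the unknown trajectory, and it does not follow from the first (Section 4). We prove convergence under a condition on the schedule alone. We then show that, without ties, the gap appears from almost every initial point.

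## 2 Algorithm and Theories

Let $V\subset\mathbb R^N$ be the space of matrices with zero row and column sums. For $\theta\in\mathbb R^N$, let $S(\theta)$ be the positive doubly stochastic matrix obtained by scaling the rows and columns of $(e^{\theta_i})$ [3]. The scaling adds only row and column terms to the entrywise logarithm, so

$$u^T\log S(\theta)=u^T\theta\qquad(u\in V). \tag{2}$$

> **Algorithm 1. Graduated Assignment (GAGM)**
>
> Input: symmetric $M$, a point $s_0\in\mathcal B$, and positive numbers $\beta_0,\beta_1,\dots$
>
> For $k=0,1,2,\dots$, set $s_{k+1}=S(\beta_kMs_k)$.

For $x\in\mathcal B$ define

$$\phi(x)=\max_{z\in\mathcal B}z^TMx,\qquad R(x)=\{z\in\mathcal B:\ z^TMx=\phi(x)\}.$$

The set $R(x)$ is a face of $\mathcal B$, and the Hungarian solution $H_d(Mx)$ is one of its vertices. We call $(x,y)$ a *circular pair* if $y\in R(x)$ and $x\in R(y)$. The case $x=y$ is allowed.

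**Assumption A (schedule).** $\beta_k\to\infty$ and $(\log\beta_{k+1})/\beta_k\to0$.

Geometric, polynomial and logarithmic schedules all qualify, with any finite number of inner iterations at each temperature. Monotonicity is not required. Our main result is the following.

**Theorem 1.** *For every symmetric $M$ there is a finite set $\mathcal C\subset\mathcal B$ with the following property. Under Assumption A, for every $s_0\in\mathcal B$, the limits*

$$x=\lim_k s_{2k},\qquad y=\lim_k s_{2k+1}$$

*exist, belong to $\mathcal C$, and form a circular pair.*

This holds even when the circular pairs form a continuum. The elements of $\mathcal C$ are the maximum-entropy points of the polytopes (7) below. Write $\bar s_k=x$ for even $k$ and $\bar s_k=y$ for odd $k$.

**Theorem 2.** *Suppose that $\beta_k\to\infty$ and that $\beta_{k+1}\le\beta_k^{\,r}$ for some $r\ge1$ and all large $k$. There is a constant $C=C(M,r)$ such that every trajectory satisfies, from some iteration on,*

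$$\|s_k-\bar s_k\|\le C\,\frac{\log\beta_k}{\beta_k}.$$

We next ask when the limits are discrete. Let $\mathcal P(x)$ be the set of permutations whose support lies in that of $x$. By Birkhoff's theorem, $x$ is a convex combination of $\mathcal P(x)$. "Almost every" refers to Lebesgue measure on the affine hull of $\mathcal B$.

**Theorem 3.** *Fix a symmetric $M$ and a schedule satisfying Assumption A. For almost every $s_0$, the limits satisfy*

$$p^TMq=x^TMy\qquad\text{for all }p\in\mathcal P(x),\ q\in\mathcal P(y). \tag{3}$$

Thus, outside a null set of initial points, only exact ties can produce a fractional limit. The first hypothesis of [1] excludes them.

**Assumption B (no ties).** $(p-p')^TMq\ne0$ for all $p,p',q\in\mathcal P$ with $p\ne p'$.

**Corollary 1.** *Under Assumptions A and B, for almost every $s_0$, the limits are permutations with $y=H_d(Mx)$ and $x=H_d(My)$. Moreover $H_d(Ms_k)=\bar s_{k+1}$ for all large $k$, and $\|s_{k+1}-\bar s_{k+1}\|=O(e^{-c\beta_k})$ for some $c>0$.*

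For these initial points, the lead of the best permutation tends to at least $\Delta_{\min}=\min_{p\ne p',\,q}|(p-p')^TMq|$. The gap hypothesis [1, Assumption 2] therefore holds at all large $k$, with $\Delta=\Delta_{\min}/2$.

The SCGA method of [1] adds multiples of the identity to the affinity matrix in order to eliminate two-cycles. The next result describes the iteration with a fixed shifted matrix, again called $M$. It does not need Assumption B.

**Corollary 2.** *Let Assumption A hold. If $M$ is positive semidefinite on $V$, then $s_k$ converges for every $s_0$. If $M$ is positive definite on $V$, then for almost every $s_0$ the limit is a permutation $x$ with $R(x)=\{x\}$, and $\|s_{k+1}-x\|=O(e^{-c\beta_k})$ for some $c>0$.*

Finally, the growth condition and the rate are sharp.

**Theorem 4.** *(a) Let $f$ be a function with $f(\beta)\ge\beta+1$ and $\limsup_{\beta\to\infty}\beta^{-1}\log f(\beta)>0$. There are a nonnegative symmetric $M$ with $n=3$ and an increasing schedule $\beta_k\to\infty$ with $\beta_{k+1}\le f(\beta_k)$ such that, for every $s_0$, neither $s_{2k}$ nor $s_{2k+1}$ converges.*

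*(b) There are a nonnegative symmetric $M$ with $n=2$, a geometric schedule and an initial point for which $\|s_k-\bar s_k\|=\Theta(\log\beta_k/\beta_k)$.*

Theorem 4 is proved in Section 4, and the other results in the appendix.

## 3 Related Work

Gold and Rangarajan [2] introduced GAGM. Kosowsky and Yuille [4] compared a single soft assignment with the Hungarian solution. Rangarajan, Yuille and Mjolsness [5] constructed Lyapunov functions at fixed temperature under a definiteness condition. Period two is a classical phenomenon for symmetric networks with parallel updates: see Goles and Olivos [6] for threshold units, and Marcus and Westervelt [7] and Koiran [8] for analog units with fixed gain.

The closest work is [1], which treats indefinite $M$ under annealing. It needs no growth condition, because its hypotheses place the iterate near a strict discrete chain. Theorem 4 shows that such a condition becomes necessary once both hypotheses are dropped.

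The same iteration is used for entropic Gromov–Wasserstein problems. At fixed temperature, Houry, Feydy and Vialard [9] give convergence guarantees for costs of conditionally negative type, and exhibit oscillation outside that class. Marks, Rioux and Passeggeri [10] obtain stationarity bounds for arbitrary costs by modifying the iteration, also at fixed temperature. Karumanchi, Rioux and Goldfeld [11] let the temperature vanish, but their rates concern global optimizers of the regularized problem. Our results concern the unmodified, annealed iterates for arbitrary symmetric $M$.

Several of our tools are known. Lemma 1 is a form of the exponential estimate for entropic linear programs of Cominetti and San Martín [12] and Weed [13]. Lemma 2 is a standard Lyapunov principle; compare Benaïm [14]. Combining finitely many critical values with Hoffman's bound [15] follows Luo and Tseng [16]. Theorem 3 uses the invariant cone method of stable manifold theory. Related avoidance theorems are due to Swenson, Murray and Kar [17] for continuous best-response dynamics, and to Muşat and Boumal [18] for time-dependent maps. The new step is Lemma 4. Once the score has settled, it makes entropy a second Lyapunov function, which selects among tied solutions.

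## 4 Examples and Discussion

All examples use one construction. Given a symmetric matrix $K$ indexed by $\mathbb Z_n$, set $M_{ia;jb}=K_{a-i,\,b-j}/n$. Let $z_k$ be the probability vector with entries $z_{k,d}=\frac1n\sum_j(s_k)_{j,j+d}$. Then $(Ms_k)_{ia}=(Kz_k)_{a-i}$. A positive circulant matrix becomes doubly stochastic on division by a constant. Hence, for every $s_0$,

$$(s_{k+1})_{ia}=z_{k+1,a-i},\qquad z_{k+1,d}\ \propto\ \exp\big(\beta_k(Kz_k)_d\big). \tag{4}$$

**Growth of the Schedule (proof of Theorem 4a):** Choose $\gamma>0$ such that $f(b)\ge e^{4\gamma b}$ for an unbounded set of values $b$, and take

$$K=\gamma\begin{pmatrix}4&4&2\\4&4&1\\2&1&0\end{pmatrix}.$$

For a probability vector $z$ we have $(Kz)_0-(Kz)_2\in[2\gamma,3\gamma]$, while $(Kz)_0-(Kz)_1$ is $\gamma$ times the last entry of $z$. Thus $z_{k+1,0}\ge1/3$, and

$$\tfrac13e^{-3\gamma\beta_k}\le z_{k+1,2}\le e^{-2\gamma\beta_k},\qquad \log\frac{z_{k+2,0}}{z_{k+2,1}}=\gamma\beta_{k+1}z_{k+1,2}. \tag{5}$$

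Build the schedule in stages. In each stage, raise $\beta$ by at least two small steps, each of size at most one, to a value $b$ with $f(b)\ge e^{4\gamma b}\ge b+1$. Then jump to $e^{4\gamma b}$. Choose the numbers of small steps so that the indices of the jumps alternate in parity.

By (5), $z_{k+2}\to(\frac12,\frac12,0)$ along the indices $k$ of small steps, and $z_{k+2}\to(1,0,0)$ along those of jumps. Both kinds occur infinitely often in each parity. □

**Rate of Convergence (proof of Theorem 4b):** Take $K=\begin{pmatrix}1&1\\1&0\end{pmatrix}$ and $\beta_k=2^k\beta_0$. By (4), $t_k=z_{k,1}$ obeys $t_{k+1}=1/(1+e^{\beta_kt_k})$. Put $\epsilon_k=\log\beta_k/\beta_k$ and $I_k=[\epsilon_k/2,\,2\epsilon_k]$. Step $k$ maps $I_k$ onto

$$\big[(1+\beta_k^2)^{-1},\ (1+\beta_k^{1/2})^{-1}\big].$$

If $\beta_0$ is large, this interval contains $I_{k+1}$ for every $k$, and $I_0\subset[0,1]$. The compact sets $\{t_0:\ t_j\in I_j\text{ for all }j\le k\}$ are then nonempty and nested. A point in their intersection gives $t_k=\Theta(\epsilon_k)$. □

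**Fractional Limits:** Under Assumption A, (5) shows that the first example has $z_k\to(\frac12,\frac12,0)$ from every initial point. So Assumption B cannot be deleted from Corollary 1.

Now take $n=2$ and $K=I$. Then $p^TMq$ equals $2$ if $p=q$ and $0$ otherwise. Assumption B holds and $M$ is positive definite on $V$, yet the flat matrix is fixed at every temperature and the gap hypothesis of [1] never holds along that trajectory. So neither corollary can assert discreteness for every initial point.

**Conclusion:** For every symmetric affinity matrix, annealed graduated assignment converges to a cycle of length at most two under a sharp growth condition on the schedule. In the absence of ties, an arbitrarily small random perturbation of the initial point, drawn from a density, makes the limit discrete with probability one. These results are asymptotic. They do not bound the length of the transient, and they do not analyze the restart rule of SCGA.

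## References

1. Tian, Y., Yan, J., Zhang, H., Zhang, Y., Yang, X., Zha, H.: On the convergence of graph matching: graduated assignment revisited. In: ECCV, LNCS 7574, 821–835 (2012)
2. Gold, S., Rangarajan, A.: A graduated assignment algorithm for graph matching. PAMI (1996)
3. Sinkhorn, R.: A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist. (1964)
4. Kosowsky, J.J., Yuille, A.L.: The invisible hand algorithm: solving the assignment problem with statistical physics. Neural Networks (1994)
5. Rangarajan, A., Yuille, A., Mjolsness, E.: Convergence properties of the softassign quadratic assignment algorithm. Neural Computation (1999)
6. Goles, E., Olivos, J.: Periodic behaviour of generalized threshold functions. Discrete Math. (1980)
7. Marcus, C.M., Westervelt, R.M.: Dynamics of iterated-map neural networks. Phys. Rev. A (1989)
8. Koiran, P.: Dynamics of discrete time, continuous state Hopfield networks. Neural Computation (1994)
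9. Houry, G., Feydy, J., Vialard, F.-X.: Gromov–Wasserstein at scale, beyond squared norms. arXiv:2602.06658 (2026)
10. Marks, J., Rioux, G., Passeggeri, R.: Averaged mirror descent and dual gradient methods: convergent algorithms for entropic Gromov–Wasserstein problems. arXiv:2609.31848 (2026)
11. Karumanchi, V., Rioux, G., Goldfeld, Z.: Approximation analysis of the entropic penalty in quadratic programming. arXiv:2509.20031 (2025)
12. Cominetti, R., San Martín, J.: Asymptotic analysis of the exponential penalty trajectory in linear programming. Math. Programming (1994)
13. Weed, J.: An explicit analysis of the entropic penalty in linear programming. In: COLT (2018)
14. Benaïm, M.: Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII (1999)
15. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards (1952)
16. Luo, Z.-Q., Tseng, P.: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. (1992)
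17. Swenson, B., Murray, R., Kar, S.: On best-response dynamics in potential games. arXiv:1707.06465 (2017)
18. Muşat, A.-A., Boumal, N.: A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782 (2026)

## Appendix: Proof Details of Theorems 1–3

We first fix some notation. The norm $\|\cdot\|$ is Euclidean. Constants $C$ may change from line to line and depend only on $M$ and, in Theorem 2, on $r$. For $p\in\mathcal P$ and $x\in\mathcal B$ put

$$g_p(x)=\phi(x)-p^TMx\ge0,\qquad m_p(x)=\min\{x_i:\ p_i=1\}.$$

In any representation of $x$ as a convex combination of permutations, the weight of $p$ is at most $m_p(x)$.

Let $h(x)=x^T\log x$, with the conventions $0\log0=0$ and $t\log0=-\infty$ for $t>0$. The function $h$ is continuous and strictly convex on $\mathcal B$. All elements of $\mathcal B$ have the same total mass, so Gibbs' inequality gives

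$$w^T\log b\le h(w)\quad(w,b\in\mathcal B),\qquad\text{with equality only if }w=b. \tag{6}$$

**Lemma 1.** *(a) $m_p(s_{k+1})\le\exp(-\beta_kg_p(s_k)/n)$ for all $p\in\mathcal P$.*

*(b) For each $a\in\mathcal B$ there is $c>0$ such that $\operatorname{dist}(s_{k+1},R(a))\le Ce^{-c\beta_k}$ whenever $s_k$ is close enough to $a$.*

*Proof.* Take $q\in R(s_k)$. By (2),

$$n\log m_p(s_{k+1})\le p^T\log s_{k+1}=q^T\log s_{k+1}-\beta_kg_p(s_k)\le-\beta_kg_p(s_k).$$

This proves (a). If $s_k$ is near $a$, then $g_p(s_k)\ge g_p(a)/2>0$ for every permutation $p\notin R(a)$. By (a), these permutations have total weight at most $n!\,e^{-c\beta_k}$ in $s_{k+1}$. Moving that weight to a vertex of $R(a)$ proves (b). □

**Lemma 2.** *Let $(x_k)$ lie in a compact subset of $\mathbb R^N$, let $f$ be continuous on that set, and let $E\subset\mathbb R$ be finite. Suppose that every accumulation point $(a,b)$ of $(x_k,x_{k+1})$ satisfies $f(b)\ge f(a)$, with equality only if $f(a)\in E$. Then $f(x_k)$ converges.*

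*Proof.* Otherwise choose $t\notin E$ strictly between the lower and upper limits of $f(x_k)$. Then $f(x_k)\ge t>f(x_{k+1})$ for infinitely many $k$. An accumulation point along these indices has $f(a)\ge t\ge f(b)\ge f(a)$. This forces $t\in E$, a contradiction. □

**Lemma 3.** *The set $E$ of scores $x^TMy$ of circular pairs is finite. If $\beta_k\to\infty$, then $\phi(s_k)$ converges to some $v\in E$, and every accumulation point of $(s_k,s_{k+1})$ is a circular pair.*

*Proof.* Let $(x,y)$ and $(x',y')$ be circular pairs with $R(x)=R(x')$ and $R(y)=R(y')$. Since $x,x'\in R(y)$ and $y,y'\in R(x')$, we have $x^TMy=x'^TMy=x'^TMy'$. As $\mathcal B$ has finitely many faces, $E$ is finite.

Let $(a,b)$ be an accumulation point of $(s_k,s_{k+1})$. Lemma 1(b) gives $b\in R(a)$, so by symmetry $\phi(b)\ge a^TMb=\phi(a)$. Equality means that $a\in R(b)$. In that case the pair is circular and $\phi(a)\in E$. By Lemma 2, $\phi(s_k)$ converges, and so equality holds at every accumulation point. □

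The score $\phi$ cannot detect motion among tied solutions. To control that motion, for $v\in E$ and nonempty $F\subset\mathcal P$ define the polytope

$$Z_v(F)=\{z\in\mathcal B:\ p^TMz\le v\ \text{ for all }p\in\mathcal P,\quad p^TMz=v\ \text{ for all }p\in F\}. \tag{7}$$

Let $\mathcal C$ consist of the unique minimizers of $h$ on the nonempty polytopes (7). This set is finite and depends only on $M$.

**Lemma 4.** *If $w\in Z_v(F)$, and $z\in\mathcal B$ satisfies $\phi(z)\le v$, then for every $k$,*

$$(w-z)^T\log s_{k+1}\ge-C\beta_k\operatorname{dist}(s_k,\operatorname{conv}F).$$

*Proof.* By (2), the left side equals $\beta_k(w^TMs_k-z^TMs_k)$. Symmetry gives $z^TMs_k\le\phi(z)\le v$. It also gives $w^TMt=v$ for all $t\in\operatorname{conv}F$, whence $w^TMs_k\ge v-C\operatorname{dist}(s_k,\operatorname{conv}F)$. □

**Proof of Theorem 1.** Let $v=\lim\phi(s_k)$. Suppose that $(s_k,s_{k+2})\to(a,b)$ along a subsequence, and put $F=R(a)\cap\mathcal P$. Then $\phi(a)=\phi(b)=v$ and $a\in Z_v(F)$. For any $w\in Z_v(F)$, Lemmas 4 and 1(b) give, far along the subsequence,

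$$(w-b)^T\log s_{k+2}\ge-C\beta_{k+1}e^{-c\beta_k}.$$

The right side tends to zero by Assumption A. Also $b^T\log s_{k+2}\to h(b)$, and $w^T\log s_{k+2}\to w^T\log b$ in $[-\infty,0]$. Together with (6), this yields

$$h(w)\ge w^T\log b\ge h(b)\qquad\text{for all }w\in Z_v(F). \tag{8}$$

Taking $w=a$ gives $h(b)\le h(a)$. If equality holds, then $a=b$ by (6). In that case (8) says that $a$ minimizes $h$ on $Z_v(F)$, so $a\in\mathcal C$.

Now apply Lemma 2 to the sequence $(s_{2k})$, the function $-h$ and the finite set $-h(\mathcal C)$. It shows that $h(s_{2k})$ converges. Every accumulation point $(a,b)$ of $(s_{2k},s_{2k+2})$ therefore has $a=b\in\mathcal C$. Consequently

$$\operatorname{dist}(s_{2k},\mathcal C)\to0,\qquad s_{2k+2}-s_{2k}\to0.$$

Since $\mathcal C$ is finite, $s_{2k}$ converges. The odd iterates are treated in the same way, and the limits form a circular pair by Lemma 3. □

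For the rate we use Hoffman's bound [15]: for a feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant, depending only on the system, times the largest constraint violation at that point.

**Proof of Theorem 2.** The schedule satisfies Assumption A, so Theorem 1 applies. Throughout, $k$ is large. Put $\epsilon_k=\log\beta_k/\beta_k$, $\ell=2r+1$, and

$$F_k=\{p\in\mathcal P:\ m_p(s_k)\ge\beta_k^{-\ell}\}.$$

Convergence gives $\mathcal P(\bar s_k)\subset F_k$. The permutations outside $F_k$ have total weight at most $n!\,\beta_k^{-\ell}$ in $s_k$. Hence

$$\bar s_k\in\operatorname{conv}F_k,\qquad \operatorname{dist}(s_k,\operatorname{conv}F_k)\le C\beta_k^{-\ell}. \tag{9}$$

*Step 1: $s_k$ is close to $Z_v(F_{k+1})$.* Lemma 1(a) gives

$$g_p(s_k)\le n\ell\,\frac{\log\beta_{k+1}}{\beta_k}\le C\epsilon_k\qquad(p\in F_{k+1}). \tag{10}$$

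If $p\notin R(\bar s_k)$, then $g_p(s_k)$ stays bounded away from zero along the parity of $k$. Thus $F_{k+1}\subset R(\bar s_k)$. Since $\phi(\bar s_k)=v$ and $\bar s_k=\bar s_{k-2}$, we obtain

$$\bar s_k\in Z_v(F_{k+1})\cap Z_v(F_{k-1}). \tag{11}$$

Because $\bar s_{k+1}\in\operatorname{conv}F_{k+1}$, averaging (10) gives $|\phi(s_k)-\bar s_{k+1}^TMs_k|\le C\epsilon_k$. Because $\bar s_{k+1}\in Z_v(F_k)$, (9) gives $|\bar s_{k+1}^TMs_k-v|\le C\beta_k^{-\ell}$. Hence $|\phi(s_k)-v|\le C\epsilon_k$.

With (10), this shows that $s_k$ violates the constraints of $Z_v(F_{k+1})$ by at most $C\epsilon_k$. That system is feasible by (11), and only finitely many systems occur. Hoffman's bound provides

$$z_k\in Z_v(F_{k+1}),\qquad\|z_k-s_k\|\le C\epsilon_k. \tag{12}$$

*Step 2: two entropy inequalities.* Lemma 4 and (9) give

$$(w-z)^T\log s_k\ge-C\beta_{k-1}^{-2r}\ge-C\beta_k^{-2} \tag{13}$$

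for all $w\in Z_v(F_{k-1})$ and all $z\in\mathcal B$ with $\phi(z)\le v$.

Fix a parity of $k$. Let $a$ be the corresponding limit and $J$ its support. Suppose that a set $F$ equals $F_{k-1}$ for infinitely many $k$ of this parity. Taking $z=a$ in (13) and passing to the limit gives $w^T\log a\ge h(a)$ for all $w\in Z_v(F)$.

There are finitely many subsets of $\mathcal P$, so for large $k$ the set $F_{k+1}$ is such a recurrent set. Therefore $z_k^T\log a\ge h(a)$. In particular $z_k$ vanishes outside $J$, and

$$\sum_{i\in J}(z_{k,i}-a_i)\log a_i\ge0.$$

By (11) we may also take $w=a$ and $z=z_k$ in (13). Combining the two inequalities,

$$\sum_{i\in J}(z_{k,i}-a_i)(\log s_{k,i}-\log a_i)\le C\beta_k^{-2}. \tag{14}$$

*Step 3: conclusion.* Let $d_k\ge0$ be given by $d_k^2=\sum_{i\in J}(s_{k,i}-a_i)^2$. For $i\in J$, the slope of $\log$ between $s_{k,i}$ and $a_i$ lies in $[1,2/a_i]$. The upper endpoint is bounded in terms of $M$, since $a\in\mathcal C$. Write $z_k-a=(s_k-a)+(z_k-s_k)$ in (14) and use (12). This gives

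$$d_k^2\le C\epsilon_kd_k+C\beta_k^{-2},$$

so $d_k\le C\epsilon_k$. For $i\notin J$ we have $s_{k,i}=s_{k,i}-z_{k,i}\le C\epsilon_k$. □

Theorem 3 requires a linearization of $S$ that remains valid near the boundary of $\mathcal B$. For $d\in[0,1]^N$, let $V_d$ consist of the elements of $V$ that vanish wherever $d$ does. For $g\in\mathbb R^N$, define $\Gamma(d)g$ as the unique $u\in V_d$ with

$$\sum_{i:\,d_i>0}\frac{u_iw_i}{d_i}=g^Tw\qquad\text{for all }w\in V_d. \tag{15}$$

If the columns of $B$ form an orthonormal basis of $V_d$ for the inner product on the left, then $\Gamma(d)=BB^T$. Hence $\Gamma(d)$ is symmetric positive semidefinite with range $V_d$.

**Lemma 5.** *(a) If positive vectors $d^{(j)}\in(0,1]^N$ converge to $d$, then $\Gamma(d^{(j)})\to\Gamma(d)$.*

*(b) $S(\theta)-S(\theta')=\Gamma(d)(\theta-\theta')$ for some $d$ with each $d_i$ between $S(\theta)_i$ and $S(\theta')_i$. Moreover, $S$ is differentiable with derivative $\Gamma(S(\theta))$.*

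*Proof.* Taking $w=u$ in (15) gives $\|u\|^2\le\sum_{d_i>0}u_i^2/d_i=g^Tu$. Thus $\|u\|\le\|g\|$ and $u_i^2\le d_i\|g\|^2$. The vectors $\Gamma(d^{(j)})g$ are therefore bounded, and their accumulation points lie in $V_d$. Passing to the limit in (15) for fixed $w\in V_d$ identifies each accumulation point as $\Gamma(d)g$. This proves (a).

For (b), write $s=S(\theta)$ and $s'=S(\theta')$. The mean value theorem gives $d_i$ with $\log s_i-\log s_i'=(s_i-s_i')/d_i$. By (2), $u=s-s'$ satisfies (15) with $g=\theta-\theta'$. In particular $S$ is Lipschitz, and the derivative formula follows from (a). □

**Proof of Theorem 3.** Since $\mathcal C$ is finite, it suffices to fix a circular pair $(x,y)$ violating (3) and to show that the initial points leading to it form a null set.

*Step 1: an expanding direction.* Let $p,q$ violate (3). The face $R(y)$ contains $x$, so it contains $\mathcal P(x)$. Likewise $\mathcal P(y)\subset R(x)$. Hence

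$$(p-x)^TM(q-y)=p^TMq-x^TMy\ne0.$$

As $p-x\in V_x$ and $q-y\in V_y$, the matrix $G=\Gamma(x)^{1/2}M\Gamma(y)^{1/2}$ is nonzero. The matrix

$$L=\Gamma(x)M\Gamma(y)M$$

has the same nonzero eigenvalues as $GG^T$. It therefore has an eigenvector $e$ with positive eigenvalue. The eigenvalue equation shows that $e=\Gamma(x)Mw$ for some $w\in V$.

*Step 2: an invariant cone.* Split $\mathbb R^N=U\oplus W$ into $L$-invariant subspaces, with $L$ invertible on $U$ and nilpotent on $W$. Then $e\in U$. Choose a norm on $U$ and $\rho>0$ such that $|Lu|\ge4\rho|u|$ on $U$. By nilpotency, $W$ has a norm in which $L|_W$ has operator norm at most $\rho$. Put

$$|\delta|=\max(|\delta^U|,|\delta^W|),\qquad\mathcal K=\{\delta:\ |\delta^W|<|\delta^U|\}.$$

The cone $\mathcal K$ is open and contains $e$. If $|L'-L|\le\rho$ in operator norm and $\delta\in\mathcal K$, then $|(L'\delta)^U|\ge3\rho|\delta|$ and $|(L'\delta)^W|\le2\rho|\delta|$. Thus

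$$L'\delta\in\mathcal K,\qquad|L'\delta|\ge3\rho|\delta|. \tag{16}$$

By Lemma 5(a), there is $\eta>0$ such that all $d,d'\in(0,1]^N$ with $\|d-x\|_\infty\le\eta$ and $\|d'-y\|_\infty\le\eta$ satisfy

$$|\Gamma(d)M\Gamma(d')M-L|\le\rho,\qquad\Gamma(d)Mw\in\mathcal K. \tag{17}$$

For even $m\ge2$, let $A_m$ be the closed set of initial points whose iterates from time $m$ on stay, in the maximum norm, within $\eta$ of $x$ at even times and of $y$ at odd times. Every initial point leading to $(x,y)$ lies in some $A_m$.

Take two trajectories starting in $A_m$, with difference $\delta_k$. By Lemma 5(b) and (17), for even $k\ge m$,

$$\delta_{k+2}=\beta_k\beta_{k+1}L_k\delta_k,\qquad|L_k-L|\le\rho.$$

If $\delta_m\in\mathcal K$, then (16) and $\beta_k\to\infty$ make $\delta_k$ unbounded. This is impossible because $\mathcal B$ is bounded. Hence

$$\delta_m\notin\mathcal K. \tag{18}$$

*Step 3: $A_m$ is null.* Suppose not, and let $s_0\in A_m$ be a Lebesgue density point. For each $u\in V$, the set $A_m$ then contains points $s_0+tu+o(t)$ as $t\downarrow0$. Let $\Psi$ be the differentiable map $s_0\mapsto s_m$. The complement of $\mathcal K$ is a closed cone, so (18) gives

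$$D\Psi(s_0)u\notin\mathcal K\qquad\text{for all }u\in V. \tag{19}$$

We compute the range of this derivative, allowing $M$ to be singular. Let $\Pi$ be the orthogonal projection onto $V$, and put $Q=\Pi M\Pi$ and $\Gamma_j=\Gamma(s_j)$. On $V$, the map $D\Psi(s_0)$ is a positive multiple of $\Gamma_mQ\,\Gamma_{m-1}Q\cdots\Gamma_1Q$.

For $j\ge1$ the iterate $s_j$ is positive, so $\Gamma_j$ is positive definite on $V$. The symmetric matrices $Q\Gamma_jQ$ and $Q$ thus have the same kernel, and hence the same range. By induction,

$$D\Psi(s_0)V=\Gamma_mQV=\Gamma_mMV.$$

This space contains $\Gamma_mMw$, which lies in $\mathcal K$ by (17). That contradicts (19). So every $A_m$ is null, and so is their countable union. □

We now derive the two corollaries.

**Proof of Corollary 1.** Let $s_0$ be such that (3) holds. If $x$ is not a permutation, then $\mathcal P(x)$ contains distinct $p,p'$. For $q\in\mathcal P(y)$, (3) gives $(p-p')^TMq=0$, contrary to Assumption B. The same argument applies to $y$.

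Assumption B now gives $R(x)=\{y\}$ and $R(y)=\{x\}$. By continuity, $H_d(Ms_k)=\bar s_{k+1}$ for large $k$. The rate is Lemma 1(b). □

**Proof of Corollary 2.** Let $u=x-y$ and $v=x^TMy=\phi(x)=\phi(y)$. Then

$$u^TMx=x^TMx-v\le0\le v-y^TMy=u^TMy.$$

Since $u^TMu\ge0$, we get $u^TMx=u^TMy=0$ and $u^TMu=0$. Semidefiniteness then gives $u^TMw=0$ for all $w\in V$, so $u^TMs=0$ for all $s\in\mathcal B$. By (2),

$$u^T(\log s_{2k}-\log s_{2k+1})=0\qquad(k\ge1).$$

Every term of this sum with $u_i\ne0$ is positive for large $k$. Hence $u=0$, and $s_k$ converges.

Now let $M$ be positive definite on $V$, and let (3) hold. Since $x=y$, it gives $(p-q)^TM(p-q)=0$ for all $p,q\in\mathcal P(x)$. So $\mathcal P(x)$ has one element, and $x$ is a permutation.

Suppose that $R(x)\ne\{x\}$. By Lemma 1(b), we can choose $t_k\in R(x)\setminus\{x\}$ with $\|t_k-s_k\|=O(e^{-c\beta_{k-1}})$. Put $u_k=(t_k-x)/\|t_k-x\|_1$. Then $u_k^TMx=0$, so $u_k^TMt_k=u_k^TM(t_k-x)\ge0$. By (2) and Assumption A,

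$$u_k^T\log s_{k+1}=\beta_ku_k^TMs_k\ge-C\beta_ke^{-c\beta_{k-1}}\to0.$$

Outside the support of $x$, however, $u_k$ is nonnegative with total mass $1/2$, and the entries of $\log s_{k+1}$ tend to $-\infty$. On the support of $x$ they tend to zero. Thus $u_k^T\log s_{k+1}\to-\infty$, a contradiction. Therefore $R(x)=\{x\}$, and Lemma 1(b) gives the rate. □

**Remark 1 (inexact scaling).** Theorem 1 also holds for $s_{k+1}=S(\beta_kMs_k+\xi_k)$ with $\xi_k\to0$. The bounds in Lemma 1 change by a bounded factor, and the bound in Lemma 4 changes by $O(\|\xi_k\|)$, so the proof is unaffected. In particular, it suffices to compute each $s_k$ to accuracy $o(1/\beta_k)$.
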